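# Relative entropy and perimeter set the mean price of non-linearity in quantum models

Claude

*Autonomous unpublished manuscript*

## Abstract

Expressivity bounds for quantum machine-learning models usually charge every input for the largest number of data encodings the model can execute. Here we determine what must be paid on average by procedures with arbitrary channels, feed-forward and unbounded stopping rules, when the input enters only through encoding gates. For a scalar input, finitely many labels and encodings $e^{ixH}$ with $H\ge0$, the least expected encoding energy that produces a label distribution $p_x$ to arbitrary accuracy is $\frac1{2\pi}\int D(p_x\|p_y)(x-y)^{-2}dy$, provided this integral of the relative entropy is finite for almost every $x$. One sequence of noiseless circuits is optimal at all such inputs simultaneously. We also find the sharp gate count of classification. For a fixed number of Pauli-encoded features, a $C^2$ decision boundary and a continuous positive data density, error probability $\varepsilon$ costs $(2/\pi+o(1))\,\mathrm{Per}\,\ln^2(1/\varepsilon)$ noiseless encodings on average, where Per is the weighted $\ell_1$ perimeter of the boundary. Shots of bounded depth need $\Omega(1/\varepsilon)$. Early stopping therefore turns the quadratic advantage of coherence into a superpolynomial one.

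## 1 Introduction

A quantum model depends on its input through encoding gates, whose spectra restrict the functions it can express [1]. Sulimov and Lehmann [2] showed that ancillas, measurements, noise and classical heads cannot lift this restriction. If shot $i$ has spectral range $E_i$, the expected output at a complex input $a+ib$ is at most $\prod_i\cosh(E_ib)$. They deduced that a jump costs a power of the inverse error, that repetition is quadratically dearer than depth, and that post-selection improves the rate only at a large cost in shots.

Their bound is a necessary condition, and it refers to the most expensive run of the model. It leaves open what a given function costs when a model pays only for what it uses. We answer this question for two resources: the energy that passes through the encodings, and the number of encoding gates executed.

For energy and a scalar input the answer is a formula (Theorem 1). The price of producing the label distribution $p_x$ is

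$$\Pi_p(x)=\frac1{2\pi}\int_{-\infty}^{\infty}\frac{D(p_x\|p_y)}{(x-y)^2}\,dy ,\tag{1}$$

where $D$ is the relative entropy in nats. The lower bound holds for all non-negative generators, including unbounded ones and ones with non-integer spectra. Whenever (1) is finite almost everywhere, one sequence of circuits attains it at every input where it is finite, so there is no trade-off between inputs. Strictly positive periodic laws with kinks have a bounded price. The output of a post-selected model with $E$ Pauli encodings has mean price at most $E/2$, however small its success floor.

For gate counts we treat classifiers with any fixed number of features and a $C^2$ boundary (Theorem 2). The optimal mean count is proportional to the perimeter of the boundary and to the squared logarithm of the error, and we determine the constant. This is the root-exponential rate familiar from rational approximation [3], reached with no post-selection.

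Earlier work supplies several ingredients. For Pauli encodings our energy is the Las Vegas query complexity of Belovs and Yolcu [4], who characterised it by a semidefinite program for prescribed output states on a finite set of inputs. Laneve [5] extended that program to polynomial states of a continuous phase, and Low [6] identified the query weight of a given feedback circuit with its group delay. Our optimal circuits are transducers in the sense of [4, 7], driven by a rising exponential as in complex-frequency optics [8]. That minimum-phase filters have the least delay is classical [9]. The integrand of (1) arises by summing, over labels, the formula of Carleson [10] and of Richter and Sundberg [11] for the Dirichlet integral of an outer function. To our knowledge, the identification of (1) with the minimum over all quantum procedures is new.

Optimal classification of one phase has been solved at a fixed budget [12]. The polynomial method has been applied to sequential phase tests [13], and repeat-until-success protocols realise rational filters at a cost set by their termination probability [14]. We know of no earlier sharp constant for the mean cost of a classifier.

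## 2 Results

### 2.1 Two ways to pay on average

A *procedure* runs in steps on a separable Hilbert space. Each step applies an $x$-independent instrument with finitely many outcomes. It then either stops with a label in $\{1,\dots,m\}$ or applies an encoding $e^{ixH}$, where $H\ge0$ is self-adjoint and may be zero or unbounded. All choices may depend on the record of earlier outcomes. We require only that the procedure stops with probability one at every real input. Its *output law* $p_x$ is the distribution of the label.

The *energy* and the *count* at input $x$ are

$$W(x)=\mathbb E_x\sum_t\langle H_t\rangle,\qquad T(x)=\mathbb E_x\sum_t\|H_t\| ,$$

where $\langle H_t\rangle$ is evaluated in the state that enters encoding $t$.

Up to a global phase, a Pauli encoding is $e^{ixP}$ with $P$ the projector on one state of a qubit, and a rescaled one is $e^{isxP}$ with $s>0$. Thus $T$ is the expectation of the budget of [2], while $W$ charges a gate only for the part of the state that acquires the phase. For an optical phase shifter, $W$ is the mean number of photon passes.

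### 2.2 One integral prices every target

**Theorem 1** (Price formula)**.** *Let $(p_x)_{x\in\mathbb R}$ be a Borel family of distributions on $\{1,\dots,m\}$.*

*(i) Every procedure with output law $p$ has $W(x)\ge\Pi_p(x)$ for all $x$. If the output laws of a sequence of procedures converge to $p$ at $x$ and at almost every other input, their energies satisfy $\liminf_nW_n(x)\ge\Pi_p(x)$.*

*(ii) Suppose $\Pi_p$ is finite almost everywhere. There is a sequence of finite unitary qubit circuits, with rescaled Pauli encodings and one final measurement, whose output laws tend to $p_x$ and whose energies tend to $\Pi_p(x)$ at every $x$ with $\Pi_p(x)<\infty$. If $p$ is $2\pi$-periodic, no rescaling is needed.*

*(iii) Suppose $p$ is $2\pi$-periodic, strictly positive and Hölder continuous with exponent above $\frac12$. For every $\eta>0$, some procedure with Pauli encodings has output law exactly $p$ and $W\le\Pi_p+\eta$ everywhere.*

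The proof rests on two observations (Methods). Energy is half the rate at which the squared norm of the final state decays when $x$ is moved into the upper half-plane. Among analytic amplitudes with prescribed moduli on the real line, the outer (minimum-phase) ones decay most slowly, and their rate is given by (1).

The circuits in (ii) describe a single particle in a passive interferometer. Mid-circuit measurements, feed-forward, dissipation and many-photon states therefore save no energy, for any such target at any input.

For a periodic law, write $\bar\Pi$ for the mean of $\Pi_p$ over a period. If the labels are $\pm1$ and their expectation $f=\sum_\omega c_\omega e^{i\omega x}$ is Lipschitz with $|f|<1$, then

$$\bar\Pi=\frac12\sum_\omega|\omega|\,c_\omega\overline{d_\omega},\qquad\text{where }\operatorname{artanh}f=\sum_\omega d_\omega e^{i\omega x}.\tag{2}$$

A weak signal thus costs its spectral power weighted by frequency. No finite budget produces the kinked function $\frac12|\sin x|$, but by (iii) it can be sampled without bias at bounded energy.

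The formula also bounds the count, with no truncation of the stopping rule.

**Corollary 1** (Encoding count)**.** *Every procedure satisfies $\int D(p_x\|p_y)(x-y)^{-2}dy\le\pi\,T(x)$ at every input.*

The constant is sharp, since one Pauli encoding with output law $(\cos^2\frac x2,\sin^2\frac x2)$ gives equality. For sequential sampling from a unit-variance Gaussian of mean $x$, Wald's inequality [15] bounds the *supremum* of $2D(p_x\|p_y)/(x-y)^2$ by the expected sample size. Coherent access replaces that supremum by an integral. For a single encoding, Theorem 1(i) is a speed limit of Margolus–Levitin type [16]. It is also a quantitative form of Khalfin's observation [17] that a semibounded generator forbids exact exponential decay.

### 2.3 Post-selected functions are cheap

A post-selected model with $E$ Pauli encodings has output law $p_x(k)=N_k(x)/\sum_{k'}N_{k'}(x)$, where the $N_k$ are non-negative trigonometric polynomials of degree at most $E$ [2]. The denominator is the success probability.

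**Corollary 2** (Post-selection)**.** *If the success probability never vanishes, then $\bar\Pi\le E/2$.*

The bound does not involve the success floor. For Newman's approximation of a kink, running the post-selected circuit has a mean shot overhead of at least $e^{\sqrt E}/\mathrm{poly}(E)$ [2]. The circuits of Theorem 1(ii) approach the same output without discarding any runs, and their limiting energy has mean at most $E/2$.

### 2.4 Classifiers pay for their perimeter

Now let $x\in\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Each encoding is a Pauli encoding $e^{ix_jP}$ of one feature, with $j$ chosen from the record. The data have a continuous, strictly positive density $\rho$. The two classes are an open set $A$ and its complement, separated by a non-empty compact $C^2$ hypersurface $\Sigma$ without boundary. With $\mathbf n$ the unit normal, put

$$\mathrm{Per}=\int_\Sigma\|\mathbf n\|_1\,\rho\,dS .$$

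The *error* is the probability of a wrong label for $x\sim\rho$, and the *mean count* is $\int T\rho$.

**Theorem 2** (Perimeter law)**.** *For fixed $d$, $A$ and $\rho$, the infimum of the mean count over procedures with error at most $\varepsilon$ is*

$$\Big(\frac2\pi+o(1)\Big)\,\mathrm{Per}\,\ln^2\frac1\varepsilon\qquad(\varepsilon\to0).$$

At distance $u$ from the boundary, an optimal procedure errs with probability about $\varepsilon/u$. Reaching that confidence costs $\frac2\pi\|\mathbf n\|_1\ln(u/\varepsilon)/u$ encodings, and integrating over $u$ gives the law. The constant $2/\pi$ is attained by a chirped probe whose estimation error is exponentially unlikely in one direction only.

Coherence is essential for this rate. A *shot of depth $E$* is a block of at most $E$ steps, closed by a measurement after which only the classical record is kept.

**Theorem 3** (Shallow shots)**.** *There is a constant $c>0$, depending only on $d$, $A$ and $\rho$, such that for $\varepsilon<c$ every procedure made of shots of depth $E$ with error at most $\varepsilon$ has mean count at least $c/(E\varepsilon)$.*

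For the jump studied in [2], the two resources differ asymptotically by a factor of exactly four (Table 1).

**Corollary 3** (Energy of a jump)**.** *For the labels $\operatorname{sign}(\sin x)$ and $x$ uniform on a period, the infimum of the mean energy over procedures with $2\pi$-periodic output law and error at most $\varepsilon$ is $(1+o(1))\ln^2(1/\varepsilon)/(2\pi^2)$. A post-selected model with non-vanishing success probability and this error has $E\ge(1-o(1))\ln^2(1/\varepsilon)/\pi^2$.*

Early stopping thus needs, asymptotically and on average, at most twice as many encodings as a single attempt of the best post-selected model.

**Table 1:** Cost of classifying a square wave with error $\varepsilon$, where $L=\ln(1/\varepsilon)$. The first two rows restate Corollary 3 of [2], since a $\pm1$ prediction has mean-squared error $4\varepsilon$.

| Resource | Depth per shot | Cost |
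|---|---|---|
| fixed budget | at most $E$ | $\Omega(1/(E\varepsilon^2))$ |
| fixed budget | any | $\Omega(1/\varepsilon)$ |
| mean count | at most $E$ | $\Omega(1/(E\varepsilon))$ |
| mean count | any | $(1+o(1))\,2L^2/\pi^2$ |
| mean energy | any | $(1+o(1))\,L^2/(2\pi^2)$ |

## 3 Discussion

For one input, the energy needed for a non-linearity is determined by the target alone, through (1). Relative entropy is jointly convex, so minimising a convex loss under an energy constraint is a convex problem over output laws, with no circuit ansatz in it. For classifiers, the leading term of the mean gate count depends on the task only through the perimeter of its boundary.

Two conclusions drawn at a fixed budget change when costs are averaged. The rate of rational approximation becomes available without conditioning on rare events. The gap between shallow and coherent models also widens: an error that a coherent procedure reaches with mean count $T$ costs shots of bounded depth at least $e^{\Omega(\sqrt T)}$.

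The results have limits. The lower bounds allow any input-independent noise, but the constructions assume noiseless gates and exact inputs. The circuits that approach (1) may use very many weakly occupied encodings, so a low energy does not imply a low count. Energy is measured with one fixed sign of the generator. A reversed rotation $e^{-ixP}$ is allowed but is charged as $e^{ix(1-P)}$, and we make no claim for models that charge it $\langle P\rangle$.

With several features, Theorem 1(i) applies to each feature separately, and we do not claim that these bounds can be met together. The $o(1)$ term in Theorem 2 depends on $d$, $A$ and $\rho$. Input-independent gates are free throughout, and we do not address training.

## 4 Methods

### Standard facts

We use four classical results.

**(F1)** On a half-plane, or on a plane slit along two rays, a subharmonic function that is bounded above and upper semicontinuous up to the boundary is at most the integral of its boundary values against harmonic measure [18]. In the upper half-plane, harmonic measure from $x+ib$ has density
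$$\mu_b(y)=\frac{b}{\pi(b^2+(x-y)^2)}.$$

**(F2)** If $\varphi$ is analytic from the unit disc to the closed unit ball of $\mathbb C^m$, the kernel $(1-\langle\varphi(w'),\varphi(w)\rangle)/(1-\overline{w'}w)$ is positive semidefinite [19].

**(F3)** A non-negative trigonometric polynomial of degree $n$ that is not identically zero equals $|B(e^{ix})|^2$ for a polynomial $B$ of degree $n$ with no zeros in the open disc (Fejér–Riesz). For such $B$, the function $\ln|B(e^{iz})|$ satisfies (F1) with equality in the upper half-plane.

**(F4)** For $h\le1$ and $\beta\le\frac12$, phase estimation [20] with repetition finds an angle to within $h$, except with probability $\beta$, using $O(h^{-1}\ln(1/\beta))$ Pauli encodings.

### Proof of Theorem 1(i) (lower bound)

First truncate the procedure after $n$ steps, giving label 1 to unfinished runs. Purify the initial state and dilate the instruments. The final state is then

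$$\psi(x)=V_ne^{ixH_n}\cdots V_1e^{ixH_1}\psi_0 .$$

Here the $V_t$ are isometries, and each $H_t\ge0$ is a direct sum over records that vanishes on the stopped ones. The output law is $p_x(k)=\|M_k\psi(x)\|^2$ for orthogonal projectors $M_k$ that sum to the identity. The same expression defines $\psi(z)$ for $\operatorname{Im}z\ge0$. It is continuous there, analytic in the interior, and of norm at most 1.

**Lemma 1** (Energy is decay)**.** *If $W(x)<\infty$, then as $b\downarrow0$,*
$$\|\psi(x+ib)-\psi(x)\|^2=o(b),\qquad\|\psi(x+ib)\|^2=1-2bW(x)+o(b).$$

*Proof.* Let $\phi_t$ and $\phi_t+\Delta_t$ be the vectors entering encoding $t$ at inputs $x$ and $x+ib$, so that $\Delta_1=0$. Put $B_t=1-e^{-bH_t}$. The spectral theorem and dominated convergence give
$$\langle\phi_t,B_t\phi_t\rangle=b\langle H_t\rangle+o(b),\qquad\|B_t\phi_t\|^2=o(b).$$
The recursion
$$\Delta_{t+1}=V_te^{ixH_t}(e^{-bH_t}\Delta_t-B_t\phi_t)$$
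shows by induction that $\|\Delta_t\|=o(\sqrt b)$. It also gives
$$\langle\phi_{t+1},\Delta_{t+1}\rangle=\langle\phi_t,\Delta_t\rangle-\langle B_t\phi_t,\Delta_t\rangle-\langle\phi_t,B_t\phi_t\rangle .$$
The middle term is $o(b)$. Summing over $t$, the final difference $\Delta=\psi(x+ib)-\psi(x)$ has $\langle\psi(x),\Delta\rangle=-bW(x)+o(b)$. Expanding $\|\psi(x)+\Delta\|^2$ completes the proof. ∎

We may assume $W(x)<\infty$. Put $q_k=\|M_k\psi(x+ib)\|^2$. By Lemma 1, $\sqrt{q_k}=\sqrt{p_x(k)}+o(\sqrt b)$. Hence $p_x(k)\ln(p_x(k)/q_k)=p_x(k)-q_k+o(b)$ for every $k$, including those with $p_x(k)=0$. Summing,

$$\sum_kp_x(k)\ln\frac{p_x(k)}{q_k}=2bW(x)+o(b).\tag{3}$$

The function $\ln\|M_k\psi(z)\|^2$ is subharmonic and non-positive, so (F1) gives $\ln q_k\le\int\mu_b(y)\ln p_y(k)\,dy$. Therefore

$$\int\mu_b(y)\,D(p_x\|p_y)\,dy\le\sum_kp_x(k)\ln\frac{p_x(k)}{q_k}.\tag{4}$$

Divide by $2b$ and let $b\downarrow0$. The left side increases to $\Pi_p(x)$ by monotone convergence, and (3) gives $\Pi_p(x)\le W(x)$ for the truncated procedure.

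Relative entropy is non-negative and jointly lower semicontinuous. If laws $p^{(n)}$ converge to $p$ at $x$ and almost everywhere, Fatou's lemma therefore gives $\Pi_p(x)\le\liminf_n\Pi_{p^{(n)}}(x)$. Truncation does not increase the energy, and the truncated laws converge at every input, so the first claim follows. Applying the same inequality to a sequence of procedures gives the second. ∎

### Proof of Theorem 1(ii) (attainment)

**Lemma 2** (Complex inputs can be run)**.** *Let $a$ be analytic from the upper half-plane to the closed unit ball of $\mathbb C^m$, and let $b,R,\eta>0$. There is a finite circuit with rescaled Pauli encodings, and an additional failure label, with the following properties for all $|x|\le R$. Label $k$ has probability within $\eta$ of $|a_k(x+ib)|^2$, and*
$$W(x)\le\frac{1-\|a(x+ib)\|^2}{2b}+\eta .$$

*Proof.* For $s>0$ define $\varphi(w)=a\big(\frac{2i}s\frac{1-w}{1+w}\big)$ on the disc. By (F2) there are vectors $v(w)$ in a Hilbert space $\mathcal L$, called the loop, such that
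$$1+\langle w'v(w'),wv(w)\rangle=\langle\varphi(w'),\varphi(w)\rangle+\langle v(w'),v(w)\rangle .$$
Hence $1\oplus wv(w)\mapsto\varphi(w)\oplus v(w)$ defines an isometry $S$ on the closed span of these vectors. Extend $S$ to $\mathbb C\oplus\mathcal L$ by sending the orthogonal complement isometrically to a failure space.

Put $r=e^{-sb}$, $w=re^{isx}$ and $g_t=\sqrt{1-r^2}\,r^{M-t}$ for $0\le t\le M$. Start with an empty loop, amplitudes $g_1,\dots,g_M$ in $M$ waiting modes, and amplitude $r^M$ in a failure mode. This is a unit vector independent of $x$.

In step $t$, apply $e^{isxP}$, where $P$ projects on the loop. Then apply $S$ to waiting mode $t$ and the loop, and store everything that leaves the loop in fresh modes. At the end, announce $k$ if the particle is in coordinate $k$ of a stored copy of $\mathbb C^m$, and failure otherwise.

Suppose the loop had initially held $g_0v(w)$, a vector of norm at most $r^M$. Since $g_{t-1}e^{isx}=g_tw$, step $t$ would emit $g_t\varphi(w)$ and leave $g_tv(w)$ in the loop. By linearity, the true state stays within $r^M$ of this one. The probability of label $k$ therefore tends to $|\varphi_k(w)|^2$ as $M\to\infty$, uniformly in $x$. The triangle inequality gives
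$$\sqrt{W(x)/s}\le\|v(w)\|+\sqrt M\,r^M,\qquad s\|v(w)\|^2=\frac{s\,(1-\|\varphi(w)\|^2)}{1-e^{-2sb}} .\tag{5}$$
As $s\to0$, $\varphi(w)=a\big(\frac2s\tan\frac{s(x+ib)}2\big)$ tends to $a(x+ib)$, uniformly for $|x|\le R$. Choose $s$ small and then $M$ large.

Every state of the circuit is a polynomial in $e^{isx}$, so the components of its coefficients span a finite-dimensional space, which can be stored in qubits. To apply $e^{isxP}$, write the value of $P$ coherently to a flag qubit, encode that qubit and erase the flag. The energy is unchanged. ∎

Call a label $k$ *regular* if $\int|\ln p_y(k)|(1+y^2)^{-1}dy<\infty$. For a regular label, let $a_k$ be a zero-free analytic function on the upper half-plane with
$$\ln|a_k(x+ib)|^2=\int\mu_b(y)\ln p_y(k)\,dy .$$
It exists because the right side is harmonic. For the other labels put $a_k=0$. Jensen's inequality gives $\|a\|\le1$.

Let $\Pi_p(x)<\infty$. Every label with $p_x(k)>0$ is regular, because $D(p_x\|p_y)\ge p_x(k)|\ln p_y(k)|-\ln m$. Let $q$ be the distribution with masses $|a_k(x+ib)|^2$, completed by the failure label. Since $\mu_b(y)\le b/(\pi(x-y)^2)$,

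$$D(p_x\|q)=\int\mu_b(y)\,D(p_x\|p_y)\,dy\le2b\,\Pi_p(x).\tag{6}$$

By Pinsker's inequality, $q$ is within total variation $\sqrt{b\,\Pi_p(x)}$ of $p_x$. By the log-sum inequality,
$$1-\|a(x+ib)\|^2\le-\ln\|a(x+ib)\|^2\le D(p_x\|q)\le2b\,\Pi_p(x).$$

Apply Lemma 2 with $b=\eta=1/n$ and $R=n$, and announce label 1 on failure. At every $x$ of finite price, the output laws tend to $p_x$ and $\limsup_nW_n(x)\le\Pi_p(x)$. These inputs have full measure, so part (i) gives $W_n(x)\to\Pi_p(x)$.

If $p$ is $2\pi$-periodic, we can choose $a(z)=\varphi(e^{iz})$ with $\varphi$ analytic on the disc, and use this $\varphi$ with $s=1$. By (5), the energy bound changes by the factor $2b/(1-e^{-2b})$, which tends to 1. ∎

### Proof of Theorem 1(iii) (exact sampling)

*Polynomial laws.* Suppose each $p_x(k)$ is a trigonometric polynomial. The factors from (F3) form a polynomial vector $\psi(w)=\sum_{j\le n}c_jw^j$ of unit norm on the circle, with $c_n\ne0$. We use the usual layer stripping [2, 21].

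If $n\ge1$, the identity $\|\psi\|^2=1$ forces $c_0\perp c_n$. With $P$ the projector on $c_n$, the vector $(1-P+w^{-1}P)\psi$ is a polynomial of degree at most $n-1$, again of unit norm on the circle. By induction, $\psi(e^{ix})$ is prepared with at most $n$ Pauli encodings. For this circuit (4) is an equality by (F3), so $W=\Pi_p$.

*Hölder laws.* Let $p$ have exponent $\alpha$, and fix $\frac12<\alpha'<\alpha$. For positive distributions, Taylor's formula gives
$$D(p_x\|p_y)=\sum_k(p_x(k)-p_y(k))^2\,G(p_x(k),p_y(k))$$
with $G$ smooth on $(0,\infty)^2$. If a periodic law $q$ is within a small $\delta$ of $p$ in $C^{\alpha'}$, then $D(q_x\|q_y)$ and $D(p_x\|p_y)$ differ by $O(\delta\min(1,|x-y|^{2\alpha'}))$. Since $2\alpha'>1$, it follows that $\Pi_q\le\Pi_p+\eta$ for small $\delta$.

Fejér means of a $C^\alpha$ function converge in $C^{\alpha'}$. Put $r_0=p$. Let $q_j$ be a Fejér mean of $r_{j-1}$ within $2^{-j}\delta$ of it, and put $r_j=2r_{j-1}-q_j$. All the $r_j$ and $q_j$ are laws within $\delta$ of $p$, and $p=\sum_{j\ge1}2^{-j}q_j$. Draw $j$ with probability $2^{-j}$ and run the circuit for the polynomial law $q_j$. ∎

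### Proof of Corollaries 1 and 2 and equation (2)

For Corollary 1 we may assume $T(x)<\infty$. Suppose first that all generators are bounded. Up to a phase that depends only on the classical record, $e^{ixH}$ equals $e^{i(-x)(\|H\|-H)}$. The procedure is therefore also one for the input $-x$, with generators $\|H\|-H\ge0$. The integral (1) is invariant under reflection, so both energies are at least $\Pi_p(x)$. They sum to $T(x)$.

If unbounded generators occur, they do so only on records of probability zero at $x$. Replace each by $\min(H,n)$, which leaves $T(x)$ unchanged. As $n\to\infty$ the probability of each record converges at every input. Truncating first and applying Fatou's lemma as in Theorem 1(i) gives the claim.

For Corollary 2, use (F3) to write $N_k=|B_k(w)|^2$ and $\sum_kN_k=|B(w)|^2$, where $w=e^{ix}$. The equality in (6) holds with $a_k=B_k/B$. Dividing it by $2b$ and letting $b\downarrow0$ gives
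$$\Pi_p(x)=\sum_{k:\,p_x(k)>0}p_x(k)\operatorname{Re}\frac{wB_k'(w)}{B_k(w)}-\operatorname{Re}\frac{wB'(w)}{B(w)} .$$
Each zero $\zeta$ of $B_k$ has $|\zeta|\ge1$ and contributes $\operatorname{Re}\frac w{w-\zeta}\le\frac12$, so the sum is at most $E/2$. The last term has mean zero, because $B$ has no zeros in the closed disc.

For a periodic binary law, put $g=\operatorname{artanh}f$. Then
$$D(p_x\|p_y)+D(p_y\|p_x)=(f(x)-f(y))(g(x)-g(y)).$$
Since $\sum_j(t+2\pi j)^{-2}=1/(4\sin^2\frac t2)$,

$$\bar\Pi=\frac1{8\pi^2}\iint_{\mathbb T^2}\frac{(f(x)-f(y))(g(x)-g(y))}{4\sin^2\frac{x-y}2}\,dx\,dy .\tag{7}$$

Parseval's identity and $\frac1{2\pi}\int_0^{2\pi}\sin^2\frac{\omega t}2\big/\sin^2\frac t2\,dt=|\omega|$ give (2). ∎

### The cost of one-sided confidence

The next two lemmas supply the constant $2/\pi$. Slit domains are a standard tool for approximating the sign function [22]. The Fourier transform of the window in Lemma 4 is, up to elementary factors, a Coulomb wave function.

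**Lemma 3** (Growth)**.** *For every $\eta\in(0,\frac12)$ there is a $K$ with the following property. Let $Q$ be a trigonometric polynomial of degree at most $n$ with $0\le Q\le1$, and let $u>0$. If $Q(u)\ge\eta$ and $\int_{-Ku}^0Q\le ue^{-\lambda}$, then $nu\ge(\frac2\pi-\eta)\lambda-K$.*

*Proof.* Put $\tau=nu$ and $F(z)=Q(uz)$, so that $|F(z)|\le e^{\tau|\operatorname{Im}z|}$. Choose $\gamma>0$ with $\frac2\pi\arctan\gamma\ge(\frac2\pi-\frac\eta2)\gamma$. Let $\Omega$ be the plane slit along $(-\infty,0]$ and $[1+\gamma^2,\infty)$.

The function $G(z)=\operatorname{Re}\sqrt{z(1+\gamma^2-z)}$ is harmonic in $\Omega$, vanishes on the slits and equals $|\operatorname{Im}z|+O(1)$. Let $\omega$ be harmonic measure from the point 1. Applying (F1) to $\ln|F|-\tau G$ gives
$$\ln\eta\le\tau\gamma+\int\ln F\,d\omega .$$

The map $z\mapsto\sqrt{z/(1+\gamma^2-z)}$ sends $\Omega$ to the right half-plane, the point 1 to $1/\gamma$, and the left slit to the segment $(-i,i)$. Thus $\omega$ is absolutely continuous and gives the left slit mass $\frac2\pi\arctan\gamma$.

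By Markov's inequality, $F\le Ke^{-\lambda}$ on $[-K,0]$ outside a set of length $1/K$. For $K$ large in terms of $\eta$, this bound therefore holds on a set of $\omega$-measure at least $(\frac2\pi-\eta)\gamma$. Elsewhere $\ln F\le0$. Hence
$$\tau\ge\Big(\frac2\pi-\eta\Big)(\lambda-\ln K)-\gamma^{-1}\ln(1/\eta),$$
which holds trivially when $\lambda<\ln K$. Enlarging $K$ strengthens the hypothesis and absorbs the constants. ∎

**Lemma 4** (Test)**.** *For every $\eta\in(0,\frac12)$ there is a $K$ with the following property. For all $\lambda\ge1$ and $0<u\le1$ there is a trigonometric polynomial $0\le Q\le1$ with $Q\le e^{-\lambda}$ on $[-1,0]$, $Q\ge1-\eta$ on $[u,1]$, and degree at most*
$$\frac{(\frac2\pi+\eta)\lambda+K}u+K\lambda .$$

*Proof.* Choose $\theta<\pi$ and $\eta'>0$ with $2(1+\eta')/\theta\le\frac2\pi+\eta$. For an integer $\nu\ge2$ and $\kappa>0$, take the $L^2$-normalised window
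$$\chi(s)=c_\nu\,(s(1-s))^\nu\Big(\frac s{1-s}\Big)^{i\kappa},\qquad0<s<1 .$$
Let $Y$ have density $|\hat\chi|^2/2\pi$, where $\hat\chi(y)=\int_0^1\chi(s)e^{-isy}ds$. This density has Fourier spectrum in $[-1,1]$.

*Upper tail.* By Plancherel's theorem,
$$\mathbb E(Y-4\kappa)^2=\kappa^2\int_0^1\Big(\frac1{s(1-s)}-4\Big)^2|\chi|^2\,ds+\int_0^1(|\chi|')^2\,ds .$$
Neither integral depends on $\kappa$. The first tends to zero as $\nu\to\infty$, by the moments of the Beta distribution. We can therefore fix $\nu$ so that $\Pr[Y>4\kappa(1+\eta')]\le\eta/2$ for all large $\kappa$.

*Lower tail.* For $y\le0$, move the path of integration to the circular arc from 0 to 1 in the upper half-plane on which $\arg\frac s{1-s}=\theta$. On this arc the chirp has modulus $e^{-\kappa\theta}$, and $\operatorname{Im}s=|s(1-s)|\sin\theta$. The integrand has modulus
$$c_\nu e^{-\kappa\theta}|s(1-s)|^\nu e^{-|y|\,|s(1-s)|\sin\theta}\le Ce^{-\kappa\theta}(1+|y|)^{-\nu},$$
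with $C$ independent of $\kappa$. Hence $\Pr[Y\le0]\le C'e^{-2\kappa\theta}$.

Take $\kappa=\lambda/(2\theta)+\kappa_0$ with $\kappa_0$ a large constant, and put $n=4\kappa(1+\eta')/u$. The function $F(x)=\Pr[Y\le nx]$ has spectrum in $[-n,n]$. It is at most $e^{-\lambda}/2$ for $x\le0$ and at least $1-\eta/2$ for $x\ge u$.

*Periodisation.* The probability density proportional to $(\sin4y/4y)^{2M}$ has spectrum in $[-8M,8M]$ and mass at most $4^{1-M}$ outside $[-1,1]$. Choose $M$ of order $\lambda$ so that this mass is at most $\delta=\eta e^{-\lambda}/2$. Let $R$ be the convolution of this density with the indicator of $[-2,2]$. Then $\sum_jR(x+2\pi j)\le1$ everywhere, and $R\ge1-\delta$ on $[-1,1]$.

By Poisson summation, $Q(x)=\sum_j(FR)(x+2\pi j)$ is a trigonometric polynomial of degree at most $n+8M$. It takes values in $[0,1]$ and lies within $\delta$ of $F$ on $[-1,1]$. ∎

### Proof of Theorem 2 (perimeter law)

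Put $L=\ln(1/\varepsilon)$ and fix a small $\eta>0$. Constants in $O(\eta)$ depend only on $d$, $A$ and $\rho$. Other constants may also depend on $\eta$. Let $\delta(x)$ be the signed distance to $\Sigma$, positive in $A$. Near $\Sigma$ it is $C^2$, with gradient $\mathbf n(x)$.

**Lower bound.** Let $q(x)$ be the probability of a wrong label at $x$, and $T_j(x)$ the expected number of encodings of feature $j$. Put $\Sigma_j=\{\sigma\in\Sigma:|\mathbf n_j(\sigma)|\ge\eta\}$.

Choose $r>0$ so that, for all $\sigma\in\Sigma_j$, the function $\delta(\sigma+ue_j)$ is strictly monotone on $|u|\le2r$ and $\rho(\sigma+ue_j)\ge(1-\eta)\rho(\sigma)$ there. The map $(\sigma,u)\mapsto\sigma+ue_j$ is then injective on $\Sigma_j\times[-r,r]$, with Jacobian $|\mathbf n_j(\sigma)|$. Consequently

$$\int_{\Sigma_j}e(\sigma)\,dS=O(\varepsilon),\qquad\text{where }e(\sigma)=\int_{-r}^rq(\sigma+ue_j)\,du .\tag{8}$$

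So $e(\sigma)\le\varepsilon':=\varepsilon L$ outside a set of area $O(1/L)$. Fix such a $\sigma$.

Let $Q_n(u)$ be the probability, at input $\sigma+ue_j$, of stopping with the label of the side $u>0$ after at most $n$ encodings of feature $j$. Each record that contributes has a probability that is a trigonometric polynomial in $u$ of degree at most $n$ [2]. These polynomials form a finite-dimensional space, so $Q_n$ is one too.

For $\varepsilon'\le u\le r/K$ we have $\int_{-Ku}^0Q_n\le\varepsilon'$. Lemma 3 then gives $Q_n(u)<\eta$ whenever
$$n<n^*(u):=\frac1u\Big[\Big(\frac2\pi-\eta\Big)\ln\frac u{\varepsilon'}-K\Big]_+ .$$
Hence $T_j\ge(1-\eta-q)\,n^*(u)$ at $\sigma+ue_j$. Since $n^*\le1/\varepsilon'$, the term $qn^*$ integrates to at most 1. Therefore
$$\int_0^rT_j(\sigma+ue_j)\,du\ge\Big(\frac1\pi-O(\eta)-o(1)\Big)L^2 .$$
The same bound holds on the side $u<0$. Integrate over $\sigma$ with weight $|\mathbf n_j|\rho$ and sum over $j$. Letting $\varepsilon\to0$ and then $\eta\to0$ gives the lower bound.

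**Verifying a guess.** Let $\hat x\notin\Sigma$, $\hat u=|\delta(\hat x)|$ and $\lambda\ge1$. For a small constant $u_0$, we construct a test with three properties:

- (a) It accepts with probability at most $e^{-\lambda}$ at every input of the class opposite to $\hat x$.
- (b) It accepts with probability $1-O(\eta)$ at every input within $\eta\hat u$ of $\hat x$.
- (c) It uses $O(\lambda)$ encodings if $\hat u\ge u_0$. Otherwise it uses at most
$$\Big(\frac2\pi\|\mathbf n(\hat x)\|_1+O(\eta)\Big)\frac\lambda{\hat u}+O(\lambda+1/\hat u).$$

A *box test* of radius $h$ estimates each feature to within $h/4$ by (F4), with failure probability $\eta e^{-\lambda}$. It accepts if every estimate is within $3h/4$ of the corresponding coordinate of $\hat x$. If $\hat u\ge u_0$, a box test with $h=\min(1,\hat u/(2\sqrt d))$ has all three properties.

Now let $\hat u<u_0\le\eta^3$, and assume by symmetry that $\hat x\in A$. Run a box test with $h=\hat u/\eta$, which costs $O(\eta)\lambda/\hat u+O(1/\hat u)$. Let $N=\lceil\eta^{-2}\rceil$, and let $\mathbf w$ be $N\mathbf n(\hat x)$ rounded to an integer vector. On the box $\|x-\hat x\|_\infty\le h$, Taylor's formula gives
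$$|\delta(x)-\hat u-\mathbf w\cdot(x-\hat x)/N|\le c\eta\hat u ,$$
with $c$ independent of $\eta$. Define the angle
$$\xi(x)=\mathbf w\cdot(x-\hat x)+N(1-c\eta)\hat u .$$
For small $u_0$ we have $|\xi|\le1$ on the box. Moreover $\xi\le0$ at points of the box in the opposite class, and $\xi\ge N(1-O(\eta))\hat u$ within $\eta\hat u$ of $\hat x$.

Take $Q$ from Lemma 4 with this last threshold. By the construction for polynomial laws, some circuit accepts with probability $Q(\xi)$ using at most $\deg Q$ encodings of $\xi$. Each of these takes $\|\mathbf w\|_1\le N\|\mathbf n(\hat x)\|_1+d$ Pauli encodings, with bit flips supplying the negative signs. Accept when both this circuit and the box test accept. Properties (a)–(c) follow.

**The procedure.** Put $\beta=L^{-2}$, and choose the integer $k_1$ with $\varepsilon/2<2^{-k_1}\le\varepsilon$. One round runs as follows.

1. For $k=0,1,\dots,k_1$, obtain by (F4) a fresh estimate $\hat x$ within Euclidean distance $\eta2^{-k}$ of $x$, except with probability $\beta$. Leave the loop as soon as $\hat u=|\delta(\hat x)|\ge2^{-k}$. If this never happens, stop with an arbitrary label.
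2. Verify $\hat x$ with $\lambda=1+\ln(2\hat u/\varepsilon)$. If the test accepts, stop with the class of $\hat x$. Otherwise begin a new round.

All estimates of a round are accurate with probability $1-O(1/L)$. By (b), for small $\varepsilon$ a round ends the procedure with probability $1-O(\eta)$, at every input. The total cost and error are therefore at most $1+O(\eta)$ times those of one round.

Put $u=\max(|\delta(x)|,\varepsilon)$. Let $k_0$ be the first level with $2^{-k_0}\le|\delta(x)|/2$, or $k_1$ if there is none. Then $2^{k_0}=O(1/u)$, and level $k_0+j$ is reached with probability at most $\beta^j$. Note that $\int\rho/u=O(L)$.

*Error.* By (a), a verification after level $k$ yields a wrong label with probability at most $\varepsilon2^k$. Summing over levels gives $O(\varepsilon/u)$. The arbitrary label is also issued with probability $O(\varepsilon/u)$. The error is thus $O(\varepsilon L)$.

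*Cost.* The estimates cost $O(\ln L/u)$ in expectation. A verification after level $k$ costs $O(L2^k)$, so verifications of inaccurate estimates contribute $O(\beta L/u)$. Both terms integrate to $o(L^2)$.

An accurate final estimate has $|\hat x-x|\le\eta\hat u$. By (c), its verification costs $O(L)$ outside any fixed neighbourhood of $\Sigma$. Inside a small one it costs at most
$$\Big(\frac2\pi\|\mathbf n(x)\|_1+O(\eta)\Big)\frac{\ln(u/\varepsilon)}u+O(L+1/u).$$
Integrate in normal coordinates, over a tube so thin that $\rho$ and the Jacobian are within a factor $1+\eta$ of their values on $\Sigma$. On each side, $\ln(u/\varepsilon)/u$ integrates to $L^2/2+O(L)$. The mean count is therefore at most $(\frac2\pi\mathrm{Per}+O(\eta)+o(1))L^2$.

Running the procedure with $\varepsilon/L^2$ in place of $\varepsilon$ brings the error below $\varepsilon$ and changes $L$ by $O(\ln L)$. Letting $\eta\to0$ completes the proof. ∎

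### Proof of Theorem 3 (shallow shots)

We adapt the Fisher-information argument of [2] to expected counts. Fix $j$ and $\eta$ such that $\Sigma_j$ has positive area, and vary only $x_j$. In a purified shot, let $P_t$ be the projector through which $x_j$ enters at step $t$, and $\phi_t$ the state entering it. Then
$$\|\partial_j\psi\|^2\le\Big(\sum_t\|P_t\phi_t\|\Big)^2\le E\sum_t\|P_t\phi_t\|^2 .$$
The Fisher information of the shot is at most $4\|\partial_j\psi\|^2$, hence at most $4E$ times its expected count. Conditional Fisher informations add over shots. The probability $F_n$ of announcing class $A$ within $n$ shots therefore satisfies $|\partial_jF_n|^2\le4E\,T(x)$.

By (8), $e(\sigma)\le C\varepsilon$ on at least half the area of $\Sigma_j$. For such $\sigma$ and small $\varepsilon$, the segment $\sigma+ue_j$ contains a point with $q\le\frac14$ within distance $4C\varepsilon$ on each side of $\sigma$. Between these two points, $\lim_nF_n$ changes by at least $\frac12$. The Cauchy–Schwarz inequality gives
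$$\frac14\le8C\varepsilon\cdot4E\int_{-r}^rT(\sigma+ue_j)\,du .$$
Integrating over these $\sigma$ proves the claim. ∎

### Proof of Corollary 3 (energy of a jump)

*Lower bound.* Consider any periodic law whose error probability $q$ satisfies $\int_{-\pi}^\pi q\le2\pi\varepsilon$. For $4\pi\varepsilon<x<1$ and $-\pi<y<0$,
$$D(p_x\|p_y)\ge(1-q(x))\ln\frac1{q(y)}-\ln2 .$$
The weight $(x-y)^{-2}$ on $(-\pi,0)$ has mass $Z=\frac1x-\frac1{x+\pi}\ge\frac1{2x}$, and the weighted average of $q$ is at most $4\pi\varepsilon/x$. Jensen's inequality gives
$$2\pi\,\Pi_p(x)\ge Z\Big[(1-q(x))\ln\frac x{4\pi\varepsilon}-\ln2\Big].$$
The term containing $q(x)$ integrates to $O(1)$, so the right side integrates to $L^2/2-O(L)$. The two sides of the two jumps together give $\bar\Pi\ge L^2/(2\pi^2)-O(L)$. Theorem 1(i) and Corollary 2 now yield both lower bounds.

*Upper bound.* Let $u(x)$ be the distance to the nearest jump and $h(x)=\ln(1+u(x)/\varepsilon)$. Take $f=\tanh g$ with $g=\frac12h\,\operatorname{sign}(\sin x)$. This law is Lipschitz and strictly positive, and its error is $O(\varepsilon L)$.

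For pairs in opposite classes, the numerator in (7) is at most $h(x)+h(y)$. For $0<x<\pi$,
$$\int_{-\pi}^0\frac{dy}{4\sin^2\frac{x-y}2}=\frac1{\sin x}.$$
These pairs therefore contribute at most
$$\frac1{2\pi^2}\int_0^\pi\frac{h(x)}{\sin x}\,dx=\frac{L^2}{2\pi^2}+O(L).$$

For pairs in the same class, put $t=u(x)+\varepsilon$ and $t'=u(y)+\varepsilon$. The integrand is $O(\ln^2(t/t')/(t-t')^2)$. Its integral over $t'>0$ is $O(1/t)$, so these pairs contribute $O(L)$.

Replace $\varepsilon$ by $\varepsilon/L^2$ and apply Theorem 1(iii). ∎
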